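# Tight Rates for Shuffling SGD without Component Convexity: Random Reshuffling and Decorrelated Herding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study without-replacement stochastic gradient descent (SGD) on a strongly convex average of $n$ smooth, possibly nonconvex components in $\mathbb R^d$. Existing upper bounds pay a multiplicative factor of the condition number $\kappa$ for the missing convexity. We show that the cost is additive. In units of $L\nu^2/(\mu^2n^2K^2)$, the error of Random Reshuffling after $K\gtrsim\kappa$ epochs is $\tilde\Theta(\kappa+n)$, where the best previous bound was $\tilde O(\kappa n)$. It therefore overtakes with-replacement SGD after $\tilde\Theta(\kappa+\kappa^2/n)$ epochs. For chosen permutations we give an algorithm with error $\tilde O(\kappa+d)$ when $n\ge d^3$, improving the bound $\tilde O(\kappa d)$ of GraB, and we prove that no sequence of permutations does better. We also show that Offline GraB with a deterministic herding rule does incur the product, so it is suboptimal and can be polynomially slower than Random Reshuffling. Our main tool is a random ordering whose prefix sums are both small and nearly independent of the next component.

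## 1 Introduction

We consider the finite-sum problem

$$\min_{x\in\mathbb R^d}F(x)=\frac1n\sum_{i=1}^nf_i(x).$$

Implementations of SGD usually run in epochs and visit every component once per epoch. *Random Reshuffling* (SGD-RR) draws the order uniformly at random. More generally, *permutation-based SGD* may choose the order by any policy. The best-known example is GraB (Lu et al., 2022), which uses a herding subroutine to keep the prefix sums of the gradient errors small.

For convex components and strongly convex $F$, the rate of SGD-RR is known in all parameters. Less is known when only the average is convex, as in the subproblems of shift-and-invert PCA (Garber & Hazan, 2015). The available upper bounds are then larger by a factor of $\kappa$.

Cha et al. (2023) showed that nonconvex components can indeed cost a factor of $\kappa$, for every order, and concluded that GraB is optimal in fixed dimension. Their construction requires $\kappa\ge8n$. It thus leaves open how the extra $\kappa$ interacts with the squared size of the prefix sums, which is about $n$ for SGD-RR and about $d$ for GraB. We ask:

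> *Does the cost of nonconvex components multiply the cost of large prefix sums? If not, is small discrepancy the right goal for an ordering policy?* (1)

### 1.1 Related Work

We state all strongly convex rates as multiples of

$$\mathcal E:=\frac{L\nu^2}{\mu^2n^2K^2},$$

where $K$ is the number of epochs. The other parameters are defined in Section 2.

With convex components, SGD-RR has rate $\tilde\Theta(n\mathcal E)$ for $K\gtrsim\kappa$. Cha et al. (2023) proved the lower bound, building on Rajput et al. (2020), and an upper bound for the tail average. Liu & Zhou (2024a) treated the final iterate. For $K\lesssim\kappa$, reshuffling has no worst-case advantage over with-replacement sampling (Safran & Shamir, 2021). Liu (2026) gives guarantees for step sizes of order $1/L$, also for convex components.

Without component convexity, Ahn et al. (2020) obtain $\tilde O(\kappa n\mathcal E)$, with a gradient bound in place of $\nu$. Li (2026) sharpens the dependence on $n$ and $K$ under Hessian regularity, for $K\gtrsim\kappa^2$. The survey of Emmanouilidis (2026) records the remaining gap of $\kappa$. It notes that existing evidence suggests, without proof, that the upper bound is the true rate.

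For chosen permutations, GraB achieves $\tilde O(\kappa H^2\mathcal E)$ on Polyak–Łojasiewicz (PŁ) objectives, where the herding bound can be taken as $H=\tilde O(\sqrt d)$ (Lu et al., 2022; Cha et al., 2023). Rajput et al. (2022) observed that nonconvex components can slow down every order. Cha et al. (2023) prove the lower bound $\Omega(\mathcal E)$ with convex components and $\Omega(\kappa\mathcal E)$ without, and ask whether the dimension can be removed from the upper bound. Kim et al. (2025) show that the extra $\kappa$ is multiplicative for the worst fixed order.

**Table 1.** Final-iterate rates for strongly convex $F$ with possibly nonconvex components. Here $m=\min\{n,d/\log n\}$. Unless noted, $\tau=0$ and $K\gtrsim\kappa$.

| Method | Reference | Rate divided by $\mathcal E$ | Further conditions |
|---|---|---|---|
| SGD-RR | Ahn et al. (2020) | $\tilde O(\kappa n)$ | bounded gradients |
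| SGD-RR | Cha et al. (2023) | $\Omega(n)$ | |
| SGD-RR | **Theorem 3.1** | $\tilde O(\kappa+n)$ | |
| Any order | Cha et al. (2023) | $\Omega(\kappa)$ | $\tau=\kappa\ge8n$, $K\ge\max\{\kappa^2/n,\kappa^{3/2}n^{1/2}\}$ |
| Any order | **Theorem 4.1** | $\Omega(\kappa+m)$ | |
| Offline GraB | Lu et al. (2022) | $\tilde O(\kappa d)$ | |
| Offline GraB | **Theorem 4.5** | $\Omega(\kappa m)$ | deterministic herding rule |
| Algorithm 1 | **Theorem 4.3** | $\tilde O(\kappa+d+\kappa\sqrt{d^3/n})$ | $d\le n$ |

### 1.2 Summary of Our Contributions

- Theorem 3.1 and Corollary 3.2 determine the rate of SGD-RR without component convexity. The upper bound improves by a factor of $\min\{n,\kappa\}$.
- Corollary 3.3 shows that, for merely convex $F$, dropping component convexity changes the rate from $K^{-2/3}$ to $K^{-1/2}$. No order avoids this.
- Theorem 4.1 gives the lower bound $\Omega((\kappa+m)\mathcal E)$ for all orders. It holds with uniformly bounded gradient errors and assumes no relation between $\kappa$ and $n$.
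- Theorem 4.2 constructs a *decorrelated* herding order in nearly linear time. Theorem 4.3 turns it into an algorithm that matches the lower bound in all parameters when $n\ge d^3$.
- Theorem 4.5 shows that small prefix sums alone cannot give this rate.

Both questions in (1) thus have a negative answer.

## 2 Preliminaries

Throughout, $n\ge2$, norms are Euclidean, and $T=nK$. The letters $c,C,c_1$ denote positive universal constants, and $c,C$ may change between occurrences. The symbols $\tilde O$ and $\tilde\Theta$ hide polylogarithmic factors in the parameters. We write $K\gtrsim x$ if $K$ exceeds $x$ times a sufficiently large such factor.

### 2.1 Function Class

**Definition 2.1.** The class $\mathcal G(L,\mu,\tau,\nu)$ consists of finite sums for which every $f_i$ has an $L$-Lipschitz gradient, $F$ is $\mu$-strongly convex with a minimizer $x^*$, and

$$\|\nabla f_i(x)-\nabla F(x)\|\le\tau\|\nabla F(x)\|+\nu\qquad\text{for all }i,x.$$

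We put $\kappa=L/\mu$ and $F^*=F(x^*)$, and let $D$ bound the initial distance to $x^*$. The functions $\varphi_i=f_i-F$ are $2L$-smooth and sum to zero.

This class lies between the two classes of Cha et al. (2023). Their smaller class also requires convex components, and their larger class only requires $F$ to be PŁ. All of their hard instances have strongly convex $F$.

### 2.2 Algorithms

Epoch $k$ uses a permutation $\pi_k$ and a constant step size $\eta$:

$$x_t^k=x_{t-1}^k-\eta\nabla f_{\pi_k(t)}(x_{t-1}^k)\quad(t=1,\dots,n),\qquad x_0^{k+1}=x_n^k.$$

We abbreviate $x^k=x_0^k$ and $h=\eta n$, so the final iterate is $x^{K+1}$. Our strongly convex upper bounds use

$$\eta=\frac{24}{\mu T}\log\Big(e+\frac{\mu^2D^2T^2}{\nu^2}\Big).\tag{2}$$

A *herding rule with bound $H$* orders any zero-sum family $(z_i)$ so that all prefix sums have norm at most $H\max_i\|z_i\|$. Offline GraB stores the gradient computed for each component, centers the stored vectors, and applies a herding rule to get the next permutation. Our algorithm has the same structure and a new subroutine.

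> **Algorithm 1 (Decorrelated GraB).** Store $z_i=\nabla f_i(x^1)$ for all $i$. For $k=1,\dots,K$:
>
> 1. Set $\bar z=\frac1n\sum_iz_i$ and $\lambda=\max\{\nu,\max_i\|z_i-\bar z\|\}$.
> 2. Draw $\pi_k$ by applying Theorem 4.2 to the vectors $(z_i-\bar z)/\lambda$.
> 3. Run one epoch, replacing each $z_i$ by the gradient of $f_i$ used in that epoch.

Apart from the initial pass, Algorithm 1 evaluates only the gradients used in its updates.

## 3 Random Reshuffling

### 3.1 The Rate of the Final Iterate

**Theorem 3.1.** *Let $F\in\mathcal G(L,\mu,\tau,\nu)$ and $K\gtrsim\kappa+\min\{\tau,1\}\kappa^2/n$. Then SGD-RR with step size (2) satisfies*

$$\mathbb E[F(x^{K+1})-F^*]=\tilde O\Big(\frac{L\nu^2}{\mu^2nK^2}+\frac{L^2\nu^2}{\mu^3n^2K^2}\Big)=\tilde O\big((n+\kappa)\mathcal E\big).$$

The proof, in Appendix A, separates two errors.

First, the iterates spread over a distance $r\approx\eta\nu\sqrt n$ during an epoch. Treating this as an arbitrary gradient error costs $L^2r^2/\mu$. Convexity of $F$ alone reduces the cost to $Lr^2$, because a gradient taken at a shifted point is an inexact oracle in the sense of Devolder et al. (2014).

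Second, the current component is correlated with the current iterate. This bias does cost its square divided by $\mu$, but its size is only $\eta L\nu$, regardless of $n$. We bound it by a transposition coupling, as in Nagaraj et al. (2019) and Li (2026, Lemma 4.8).

For the converse we use Theorem 3.1 of Cha et al. (2023). For $\kappa\ge c_1$, it gives a three-dimensional instance with convex components and $\tau=0$ on which SGD-RR has error $\Omega\big(\frac{\nu^2}{\mu nK}\min\{1,\frac\kappa K\}\big)$ for every constant step size. Combining it with Theorem 4.1 below gives the following.

**Corollary 3.2.** *Let $n$ be even, $d\ge3$, $\kappa\ge c_1$ and $K\gtrsim\kappa$. With the best constant step size, the worst-case final-iterate error of SGD-RR on $\mathcal G(L,\mu,0,\nu)$ is*

$$\tilde\Theta\Big(\frac{\nu^2}{\mu nK}\cdot\frac{\kappa+\kappa^2/n}{K}\Big).$$

With-replacement SGD achieves $\tilde O(\nu^2/(\mu nK))$ on this class (Liu & Zhou, 2024b). Earlier bounds placed the crossover between $\kappa$ and $\kappa^2$ epochs. Corollary 3.2 locates it at $\kappa+\kappa^2/n$. In particular, component convexity does not affect the rate of SGD-RR when $n\ge\kappa$.

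### 3.2 Extension to Convex Objectives

**Corollary 3.3.** *On $\mathcal G(L,0,0,\nu)$, SGD-RR with a suitable constant step size satisfies*

$$\frac1K\sum_{k=1}^K\mathbb E[F(x^k)-F^*]=O\Big(\frac{LD^2}K+\Big(\frac{L\nu^2D^4}{nK^2}\Big)^{1/3}+\Big(\frac{L\nu D^3}{nK}\Big)^{1/2}\Big).$$

*Conversely, let $n$ be even and $K\ge\max\{nLD/\nu,\ c_1^2\nu/(nLD)\}$. For each $\eta$ there is a two-dimensional instance on which*

$$F(x^k)-F^*\ge c\,(L\nu D^3/(nK))^{1/2}$$

*for all $k\le K+1$ and all sequences of permutations.*

The proof is in Appendix B.5. With-replacement SGD has rate $O(LD^2/T+\nu D/\sqrt T)$ here (Lan, 2012). For large $K$, the worst-case error of the end-of-epoch iterates of every shuffling method is therefore larger by a factor of order $\sqrt{LD/\nu}$.

## 4 Arbitrary Permutation-based SGD

### 4.1 Lower Bound for All Orders

Recall that $m=\min\{n,d/\log n\}$.

**Theorem 4.1.** *Let $n$ be even, $d\ge2$ and $K\ge\kappa\ge c_1$. For every $\eta>0$ there are $F\in\mathcal G(L,\mu,0,\nu)$ and an initial point with $D\le\nu/\mu$ such that every sequence of permutations satisfies*

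$$F(x^k)-F^*\ge c(\kappa+m)\mathcal E\qquad(1\le k\le K+1).$$

*If $d\ge C\log\kappa$, a single instance gives the bound $c(\kappa/\log\kappa+m)\mathcal E$ for all $\eta$ simultaneously.*

The proof is in Appendix B. The term $m$ comes from a multidimensional version of the asymmetric quadratics of Rajput et al. (2020) and Cha et al. (2023).

The term $\kappa$ comes from components $F\pm\varphi$, where $\varphi$ is a saddle supported in a small ball. Each discrete step along $\pm\nabla\varphi$ contracts a hyperbolic form, whichever sign is used, and this traps the iterates. The same second-order effect underlies the implicit regularizer of Smith et al. (2021). The trap may lie far from $x^*$, so for $\kappa\le K\ll\kappa^2/n$ every order is slower than with-replacement sampling in the worst case.

### 4.2 Decorrelated Herding and a Matching Upper Bound

The proof of Theorem 3.1 suggests what an optimal order needs: the small prefix sums of herding, together with the weak dependence of a random permutation. These requirements conflict, since balancing works by making the next component depend on the current prefix sum. The next theorem reconciles them.

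**Theorem 4.2 (Decorrelated herding).** *Let $d\le n$. There are $H=\tilde O(\sqrt d)$, $\theta=\tilde O((d/n)^{1/4})$ and a randomized algorithm using $\tilde O(nd)$ expected real operations with the following guarantee. Given $v_1,\dots,v_n\in\mathbb R^d$ with $\|v_i\|\le1$ and $\sum_iv_i=0$, it returns a permutation $\pi$ whose prefix sums $S_t=\sum_{s\le t}v_{\pi(s)}$ satisfy:*

*(a) $\max_t\|S_t\|\le H$ always.*

*(b) For all 1-Lipschitz $g_1,\dots,g_n:\mathbb R^d\to\mathbb R$ with $\sum_ig_i\equiv0$, and all $R\ge0$,*

$$\mathbb E\sup_w\Big|\frac1n\sum_{t=1}^ng_{\pi(t)}(S_{t-1}+w_{t-1})\Big|\le C\log n+\theta(H+R).$$

*The supremum is over all paths with $w_0=0$ and $\|w_t-w_{t-1}\|\le R/n$. Only powers of $\log n$ are hidden.*

For $R=0$, part (a) alone bounds the average in (b) by $\tilde O(\sqrt d)$. Part (b) improves this to $\tilde O(1)$ when $n\ge d^3$, although the algorithm never sees the $g_i$. A constant is unavoidable: for unit vectors and $g_i(s)=\langle v_i,s\rangle$, the average equals $-1/2$ for every order.

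The construction, in Appendix C, sends the vectors in random order down a binary tree of online signers. Repeated halving appears in Harvey & Samadi (2014), and tree routing with an extra counting coordinate appears in Russo & Wei (2026). Each of our signers is a variant of the Gaussian fixed-point walk of Liu et al. (2022); see also Aden-Ali (2026).

The new feature is that each sign splits into one part that is unbiased forward in time and one that is unbiased backward in time. This permits a forward–backward martingale argument in the style of Lyons & Zheng (1988) and Naor et al. (2006), which needs no mixing assumption on the vectors.

**Theorem 4.3.** *Let $F\in\mathcal G(L,\mu,0,\nu)$, $d\le n$ and $K\gtrsim\kappa$. Algorithm 1 with step size (2) satisfies*

$$\mathbb E[F(x^{K+1})-F^*]=\tilde O\Big(\big(\kappa+d+\kappa\sqrt{d^3/n}\,\big)\mathcal E\Big).$$

The proof is in Appendix D. The third term is dominated when $n\ge d\min\{d,\kappa\}^2$. When $n\le\max\{d,\kappa\}$, Theorem 3.1 already matches Theorem 4.1. This proves the following.

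**Corollary 4.4.** *Let $n$ be even, $d\ge2$, $\kappa\ge c_1$ and $K\gtrsim\kappa$. Suppose $n\ge d\min\{d,\kappa\}^2$ or $n\le\max\{d,\kappa\}$. The optimal worst-case final-iterate error of constant-step permutation-based SGD on $\mathcal G(L,\mu,0,\nu)$ is*

$$\tilde\Theta\Big(\frac{L\nu^2}{\mu^2n^2K^2}\big(\kappa+\min\{n,d\}\big)\Big).$$

### 4.3 Lower Bound for Offline GraB

One might hope that a better analysis would give GraB the same rate. Call a herding rule *deterministic* if its output is a function of the stored vectors, indexed by component.

**Theorem 4.5.** *Fix a deterministic herding rule with bound $H$, an initial order, and $\eta>0$. Let $n$ be even, $d\ge2$ and $K\ge\kappa\ge c_1(1+H^2/m)$. There are $F\in\mathcal G(L,\mu,0,\nu)$ and an initial point with $D\le\nu/\mu$ on which Offline GraB satisfies*

$$F(x^k)-F^*\ge c\,\kappa m\,\mathcal E\qquad(1\le k\le K+1).$$

The proof is in Appendix E. For $d\le n$ and $H=\tilde O(\sqrt d)$, the condition on $\kappa$ is only polylogarithmic. Offline GraB is then slower than Algorithm 1 by a factor of $\min\{d,\kappa\}$ when $n\ge d^3$. It is slower than SGD-RR by a factor of $n$ when $d=\kappa=n$. Both comparisons are up to logarithms.

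### 4.4 Discussion of Existing Results

**The condition $\kappa\ge8n$.** Cha et al. (2023, Theorem 4.5) match the rate $\kappa\mathcal E$ of GraB under this condition, using a strongly convex objective. Up to constants, this is exactly the regime in which $\kappa$ dominates $\kappa+n$. By Theorem 3.1, plain SGD-RR attains the same rate there on all strongly convex sums, in every dimension, once $K\gtrsim\kappa^2/n$.

**Dimension-free rates.** Cha et al. ask whether $\tilde O(\kappa\mathcal E)$ is achievable with no dependence on $d$. Theorem 4.1 rules this out when $m\gg\kappa$. On strongly convex sums it is achievable when $n\le\kappa$, and also when $d\le\min\{\kappa,n^{1/3}\}$.

## 5 Conclusion

On strongly convex sums, nonconvex components add $\kappa$ to the cost of the prefix sums, provided that the order is sufficiently random. This determines the rate of SGD-RR and gives an ordering policy that is provably faster than Offline GraB with deterministic herding.

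Several questions remain. Our bounds for the best order do not match when $\max\{d,\kappa\}\ll n\ll d\min\{d,\kappa\}^2$. Theorem 4.1 concerns constant step sizes and individual iterates, and does not cover weighted averages. Theorem 4.5 does not cover online or randomized versions of GraB. Finally, our upper bounds use convexity of $F$ and make no claim about general PŁ objectives.

## A Proof of Theorem 3.1

Auxiliary notation is local to each appendix unless referenced explicitly.

### A.1 A Convergence Lemma

Let $\mathbb E_k$ denote expectation given everything before epoch $k$. Define

$$a_k=\|\nabla F(x^k)\|,\qquad V_k=\frac1n\sum_{t=1}^n\|x_{t-1}^k-x^k\|^2,\qquad b_k=\mathbb E_k\,\frac1n\sum_{t=1}^n\nabla\varphi_{\pi_k(t)}(x_{t-1}^k).$$

**Lemma A.1.** *Let $hL\le1/20$. Suppose there are constants $r,\beta,\vartheta,\rho\ge0$ such that in every epoch, with $\omega_k^2=1+\rho\|x^k-x^*\|^2$,*

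$$\mathbb E_kV_k\le\omega_k^2r^2+8h^2a_k^2,\qquad\|b_k\|\le\omega_k\beta+\vartheta hLa_k.\tag{3}$$

*Put $\varepsilon=(3+\vartheta^2\kappa)Lr^2+4\beta^2/\mu$. Assume $\vartheta hL\le\frac12$, $\rho\varepsilon\le\mu/16$, $\mu hK\ge24$ and $e^{-\mu hK/24}LD^2\le\varepsilon$. Then*

$$\mathbb E[F(x^{K+1})-F^*]\le3\varepsilon(2+\log K).$$

The step size (2) satisfies the last two assumptions whenever $\varepsilon\ge\mathcal E$.

*Proof.* **One epoch.** Drop the index $k$, and write $x=x^k$, $x^+=x^{k+1}$ and $g=(x-x^+)/h$. Component smoothness gives $\|g-\nabla F(x)\|^2\le L^2V$. Since $hL\le1$, smoothness of $F$ gives $F(x^+)\le F(x)-\frac h2a^2+\frac h2L^2V$. By (3),

$$ha^2\le4\big(F(x)-\mathbb E_kF(x^+)\big)+2hL^2\omega^2r^2.\tag{4}$$

For any $y,z$, bound $F(x)$ above by smoothness at $z$, and bound $F(y)$ below by strong convexity at $z$. Using $\|y-z\|^2\ge\frac12\|x-y\|^2-\|x-z\|^2$, we get

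$$F(x)-F(y)+\tfrac\mu4\|x-y\|^2\le\langle\nabla F(z),x-y\rangle+L\|x-z\|^2.$$

Let $y$ be determined before the epoch, and average over $z=x_{t-1}^k$. The conditional mean of the averaged gradient is $\mathbb E_kg-b$. Moreover,

$$\langle g,x-y\rangle=\frac{\|x-y\|^2-\|x^+-y\|^2}{2h}+\frac h2\|g\|^2,\qquad\frac h2\|g\|^2\le ha^2+LV.$$

Set $\Gamma(y)=(\|x-y\|^2-\mathbb E_k\|x^+-y\|^2)/(2h)$. From (3) and $16hL\le1$,

$$F(x)-F(y)+\tfrac\mu4\|x-y\|^2\le\Gamma(y)+\|b\|\|x-y\|+2ha^2+2L\omega^2r^2.\tag{5}$$

Inequalities (4) and (5) also hold when $\mu=0$.

For $\mu>0$, Young's inequality gives

$$\|b\|\|x-y\|\le\tfrac\mu8\|x-y\|^2+\tfrac4\mu\big(\omega^2\beta^2+\vartheta^2h^2L^2a^2\big).$$

Put $\Lambda=8+16\vartheta^2hL\kappa$. The terms in $a^2$ then total $\Lambda ha^2/4$. Bound them by (4), and note that $\Lambda hL/2\le1+\vartheta^2\kappa$. This yields

$$F(x)-F(y)+\Lambda\big(\mathbb E_kF(x^+)-F(x)\big)+\tfrac\mu8\|x-y\|^2\le\Gamma(y)+\omega^2\varepsilon.\tag{6}$$

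**Contraction.** Let $\delta_k=\mathbb E[F(x^k)-F^*]$, $D_k=\mathbb E\|x^k-x^*\|^2$ and $P_k=D_k/(2h)+\Lambda\delta_k$. Take $y=x^*$ in (6). Since $\rho\varepsilon\le\mu/16$ and $\Lambda\mu h\le8$,

$$P_{k+1}\le P_k-\delta_k-\tfrac\mu{16}D_k+\varepsilon\le(1-\mu h/8)P_k+\varepsilon.\tag{7}$$

Also $P_1\le5\kappa D^2/h$. For $k\ge j:=\lfloor K/2\rfloor+1$ it follows that $P_k\le13\varepsilon/(\mu h)$. Hence $D_k\le26\varepsilon/\mu$ and $\mathbb E\omega_k^2\le3$ for these $k$.

**The final iterate.** We adapt the suffix argument of Shamir & Zhang (2013), giving the final iterate weight $\Lambda$. Put

$$w_l=K-l+1+\Lambda,\qquad M_l=\frac1{w_l}\Big(\sum_{k=l}^K\delta_k+\Lambda\delta_{K+1}\Big).$$

Summing the first inequality of (7) gives $M_j\le2P_j/K+\varepsilon\le3\varepsilon$.

For $j\le l\le K$, sum (6) over $k=l,\dots,K$ with $y=x^l$. This gives $M_l\le\delta_l+3\varepsilon$. Since $w_{l+1}M_{l+1}=w_lM_l-\delta_l$, we obtain $M_{l+1}\le M_l+3\varepsilon/w_{l+1}$. Finally, $M_{K+1}=\delta_{K+1}$ and $\sum_l1/w_{l+1}\le1+\log K$. ∎

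### A.2 Application to SGD-RR

Let $\bar\tau=\min\{\tau,2\}$. Definition 2.1 and smoothness give $\|\nabla\varphi_i(z)\|\le\nu+\bar\tau L\|z-x^*\|$.

Fix an epoch starting at $x$. For any permutation, the largest displacement $\Delta$ from $x$ satisfies $\Delta\le h(\nu+L\|x-x^*\|+L\Delta)$. Hence $\Delta\le(\nu/L+\|x-x^*\|)/19$. Along every possible trajectory of the epoch we therefore have

$$\|\nabla\varphi_i\|\le G:=2(\nu+\bar\tau L\|x-x^*\|).$$

Note that $G^2\le8\nu^2\omega^2$ with $\rho=\bar\tau^2L^2/\nu^2$.

**Spread.** Write

$$x_t-x=-\eta t\nabla F(x)-\eta\sum_{s\le t}\nabla\varphi_{\pi(s)}(x)-\eta\sum_{s\le t}\big(\nabla f_{\pi(s)}(x_{s-1})-\nabla f_{\pi(s)}(x)\big).$$

The first sum has second moment at most $\frac{t(n-t)}{n-1}G^2\le nG^2/2$. Thus

$$\mathbb E_kV\le3h^2a^2+\tfrac32\eta^2nG^2+3h^2L^2\,\mathbb E_kV,$$

which gives $\mathbb E_kV\le4h^2a^2+2\eta^2nG^2$.

**Bias.** Fix $t$ and let $e_j=\mathbb E_k\nabla\varphi_{\pi(j)}(x_{t-1})$. Then $\sum_je_j=0$, and $e_j=e_t$ for $j\ge t$ by symmetry.

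For $j<t$, let $x'$ be the trajectory obtained by exchanging positions $j$ and $t$. The exchanged permutation is also uniform, so $e_j=\mathbb E_k\nabla\varphi_{\pi(t)}(x'_{t-1})$. The two trajectories differ by at most $2\eta G$ after step $j$, and then use the same components through step $t-1$. Hence

$$\|e_j-e_t\|\le2L\cdot2\eta G(1+\eta L)^n\le5\eta LG.$$

It follows that $\|e_t\|\le5\eta LG$ for each $t$, and so $\|b\|\le5\eta LG$.

We have verified (3) with $r^2=16\eta^2n\nu^2$, $\beta=15\eta L\nu$ and $\vartheta=0$. Thus $\mathcal E\le\varepsilon\le900L\eta^2\nu^2(n+\kappa)$. The conditions $hL\le1/20$ and $\rho\varepsilon\le\mu/16$ follow from $K\gtrsim\kappa+\bar\tau\kappa^2/n$, because

$$\bar\tau^2\kappa^3(n+\kappa)/n^2\le(\kappa+\bar\tau\kappa^2/n)^2.$$

Lemma A.1 completes the proof. ∎

## B Proof of Theorem 4.1

Let $\eta_0=1/(\mu T)$. Then $\mathcal E=L\eta_0^2\nu^2$ and $\eta_0Ln=\kappa/K\le1$. Following Cha et al. (2023), we use different instances for different ranges of $\eta$. Unused coordinates carry the function $\frac\mu2\|\cdot\|^2$ and start at zero.

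### B.1 Small and Large Steps

If $\eta<\eta_0$, take $f_i(x)=\mu x^2/2$. Then $|x^k|\ge(1-1/T)^T|x^1|\ge|x^1|/4$. If $\eta>2/L$, take $f_i(x)=Lx^2/2$. Then $|x^k|\ge|x^1|$.

In both cases the gap is at least $\mu|x^1|^2/32$. The choice $x^1=\nu/\mu$ suffices, since $(\kappa+n)\mathcal E\le\nu^2/\mu$.

### B.2 A Saddle That Traps Every Order

**Lemma B.1.** *Let $\epsilon=1/250$, and let $\ell,p_0,R>0$ satisfy*

$$\mu\le\epsilon\ell,\qquad h\ell\le\epsilon,\qquad\mu R\le\epsilon\eta\ell^2p_0.$$

*For $z=(p,y)\in\mathbb R^2$, put $F(z)=\mu(p-p_0-R)^2+\frac\mu2y^2$. Let $\varphi$ be smooth with $\varphi(z)=\ell py$ for $\|z\|\le6p_0$. Let half of the components be $F+\varphi$ and half be $F-\varphi$. Starting from $(p_0,0)$, all iterates under all permutations satisfy $F-F^*\ge\mu R^2/4$.*

*Proof.* Let $J$ exchange the two coordinates, and put $e(z)=-\nabla F(z)$. In the ball of radius $6p_0$, a step has the form

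$$z'=(I-s\eta\ell J)z+\eta e(z),\qquad s=\pm1,$$

and

$$\|e(z)\|\le E:=(14\mu+2\epsilon\eta\ell^2)p_0\le16\epsilon\ell p_0.$$

*The iterates stay in the ball.* Suppose an epoch starts with $\|z_0\|\le5p_0$. Each step in the ball has length at most $7\eta\ell p_0$. So the whole epoch stays within $7\epsilon p_0$ of $z_0$, and hence in the ball.

The matrices $I\pm\eta\ell J$ commute, and their product over an epoch is $\Pi I$ with

$$\Pi=(1-\eta^2\ell^2)^{n/2}\in\big[\tfrac12,\ 1-h\eta\ell^2/4\big].$$

Every partial product is within $2\epsilon$ of $I$, and $e$ is $2\mu$-Lipschitz. Therefore

$$\|z_n-\Pi z_0-he(z_0)\|\le h(2\epsilon E+14\epsilon\mu p_0).$$

Since $e(z)=-\mu\,\mathrm{diag}(2,1)z+(2\mu(p_0+R),0)$, we conclude that

$$\frac{\|z_n\|}{p_0}\le5\Big(1-\frac{h\eta\ell^2}4-h\mu\Big)+h\mu(2+42\epsilon)+h\eta\ell^2(2\epsilon+4\epsilon^2)\le5.$$

*A hyperbola is never crossed.* Let $Q(z)=p^2-y^2$, with associated bilinear form $B$. We have $Q((I-s\eta\ell J)z)=(1-\eta^2\ell^2)Q(z)$ and

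$$B(z,e(z))=2\mu p(p_0+R-p)+\mu y^2\le\mu\big(p_0^2-Q(z)\big)+12\mu p_0R.$$

Expanding $Q(z')$ gives

$$\begin{aligned}Q(z')&\le(1-\eta^2\ell^2-2\eta\mu)Q(z)+2\eta\mu p_0^2+24\eta\mu p_0R+12\eta^2\ell p_0E+\eta^2E^2\\&\le(1-\eta^2\ell^2-2\eta\mu)Q(z)+2\eta\mu p_0^2+(216\epsilon+256\epsilon^2)\eta^2\ell^2p_0^2.\end{aligned}$$

As $216\epsilon+256\epsilon^2<1$, the inequality $Q\le p_0^2$ is preserved. It implies $p\le p_0+|y|$. So $z$ is at distance at least $R/\sqrt2$ from the minimizer $(p_0+R,0)$, and strong convexity finishes the proof. ∎

To obtain a member of $\mathcal G(L,\mu,0,\nu)$, take $\varphi(z)=\ell py\,\chi(z/p_0)$. Here $\chi$ is a fixed smooth cutoff, equal to $1$ for $\|z\|\le6$ and to $0$ for $\|z\|\ge7$. There is a universal $C_0\ge1$ with $\|\nabla^2\varphi\|\le C_0\ell$ and $\|\nabla\varphi\|\le C_0\ell p_0$.

Fix $c_*=\epsilon/(2C_0)$. For each integer $j\ge0$ with $2^j\le\sqrt\kappa$, choose

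$$\ell=c_*2^{-j}L,\qquad p_0=\frac\nu{C_0\ell},\qquad R=\frac{\epsilon c_*}{C_0}\kappa\eta_0\nu.$$

If $c_1$ is large enough, the instance belongs to the class, and the hypotheses of Lemma B.1 hold for all $\eta\in[2^j\eta_0,2^{j+1}\eta_0]$. This gives a gap of at least $c\kappa\mathcal E$ throughout $\eta_0\le\eta\le\sqrt\kappa\,\eta_0$.

### B.3 The Cost of Prefix Sums

Put

$$m_0=\max\Big\{1,\ \min\Big\{\frac n2,\Big\lfloor\frac{d-1}{200\log n}\Big\rfloor\Big\}\Big\}\ge cm.$$

**Lemma B.2.** *There are zero-sum vectors $v_1,\dots,v_n$ in the unit ball of $\mathbb R^{d-1}$ such that $\|\sum_{i\in A}v_i\|\ge\sqrt{|A|}/20$ whenever $|A|\le m_0$.*

*Proof.* If $m_0=1$, use $\pm e_1$. Otherwise put $d'=d-1$, draw $u_i$ independently and uniformly from $\{\pm1/\sqrt{d'}\}^{d'}$, and set $v_i=(u_i-\bar u)/2$.

For a nonempty $A$ with $|A|\le m_0$, we have $2\sum_{i\in A}v_i=\sum_i\alpha_iu_i$, where $\alpha_i=1_A(i)-|A|/n$ and $\|\alpha\|^2\ge|A|/2$. By the Paley–Zygmund inequality, each coordinate of this sum has square at least $\|\alpha\|^2/(2d')$ with probability at least $1/12$.

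The coordinates are independent. By the Chernoff bound, at least $d'/24$ of them have this property, except with probability $e^{-d'/96}$. In that case $\|\sum_{i\in A}v_i\|^2\ge|A|/384$. There are at most $n^{m_0}\le e^{d'/200}$ sets $A$, so a union bound applies. ∎

Let $\eta\le2/L$ and $\ell=L/24$. On $(y,u)\in\mathbb R^{d-1}\times\mathbb R$, define

$$F(y,u)=\frac\ell2(\|y\|^2+u^2)+\frac\ell2\,\mathrm{dist}^2\big((y,u),\{u\ge\|y\|\}\big),\qquad f_i=F+\nu\langle v_i,y\rangle.$$

This instance is in $\mathcal G(L,\mu,0,\nu)$ and is minimized at zero. For $u\ge0$, the distance term equals $\frac\ell4(\|y\|-u)_+^2$. Hence $\|\nabla_yF\|\le\frac32\ell\|y\|$ and

$$u_{t+1}\ge\big(1-\tfrac32\eta\ell\big)u_t+\tfrac12\eta\ell\|y_t\|.\tag{8}$$

In particular, $u$ stays nonnegative if it starts so.

Let $m'=\min\{m_0,\lfloor1/(12\eta\ell)\rfloor\}\ge1$. Divide each epoch into blocks with lengths in $[2m',4m')$. For each of the first $m'$ times $t$ of a block, Lemma B.2 gives

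$$\frac{\eta\nu\sqrt{m'}}{20}\le\|y_t\|+\|y_{t+m'}\|+\frac32\eta\ell\sum_{s=t}^{t+m'-1}\|y_s\|.$$

Summing over these $t$ shows that the sum of $\|y_t\|$ over the block is at least $\eta\nu(m')^{3/2}/40$. Unrolling (8), and using $6\eta\ell m'\le\frac12$, we get

$$u_{\rm end}\ge(1-6\eta\ell m')u_{\rm start}+6\eta\ell m'\cdot\frac{\eta\nu\sqrt{m'}}{960}.$$

So for any $0\le U\le\eta\nu\sqrt{m'}/960$, the inequality $u\ge U$ is preserved from one epoch to the next. Starting from $(0,U)$, the gap remains at least $\ell U^2/2$. We use this in two ways.

- If $\eta\ge\eta_0$, then $\eta^2m'\ge\min\{\eta^2m_0,\eta/L\}\ge\eta_0^2m_0$. The choice $U=\eta_0\nu\sqrt{m_0}/960$ gives a gap of $cm\mathcal E$.
- If $\eta\ge\sqrt\kappa\,\eta_0$, the choice $U=\eta_0\nu\sqrt\kappa/960$ gives a gap of $c\kappa\mathcal E$.

### B.4 Combining the Instances

For each $\eta$ we now have an instance with gap $c\kappa\mathcal E$ and an instance with gap $cm\mathcal E$. The one with the larger gap proves the first claim.

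For the second claim, take the direct sum of the following:

- the two quadratics of B.1;
- the instance of B.3 in $\lfloor d/2\rfloor$ dimensions, with noise level $\nu/2$, started at the larger of the two values of $U$;
- all $N=O(\log\kappa)$ saddles of B.2, each with noise level $\nu/(2\sqrt N)$.

Gradient errors add in squares, so the sum is in $\mathcal G(L,\mu,0,\nu)$. Its summands evolve separately and their gaps add. ∎

### B.5 Proof of Corollary 3.3

For the upper bound, the estimates of A.2 hold with $\omega=1$. Use (4) and (5) with $\mu=0$ and $y=x^*$, together with

$$\beta\|x-x^*\|\le\frac{\|x-x^*\|^2}{2hK}+\frac{hK\beta^2}2.$$

For $P_k=D_k/(2h)+8\delta_k$, this gives

$$P_{k+1}+\delta_k\le(1+1/K)P_k+3Lr^2+hK\beta^2/2.$$

Multiply by $(1+1/K)^{-k}$ and sum over $k$ to obtain

$$\frac1K\sum_{k=1}^K\delta_k\le C\Big(\frac{D^2}{\eta T}+L\eta^2n\nu^2+T\eta^3L^2\nu^2\Big).$$

Now choose $\eta=\min\{\frac1{20Ln},(\frac{D^2}{L\nu^2n^2K})^{1/3},(\frac D{L\nu T})^{1/2}\}$.

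For the lower bound, set $\mu=\sqrt{L\nu/(DT)}$. Then $\kappa\eta_0\nu=D$ and $\kappa\mathcal E=\mu D^2=\sqrt{L\nu D^3/T}$. The assumptions on $K$ say that $K\ge\kappa\ge c_1$.

Use the instances with gap $c\kappa\mathcal E$ for $d=2$, starting the quadratics of B.1 at $x^1=D$. Each is convex and starts within distance $D$ of its minimizer. ∎

## C Proof of Theorem 4.2

### C.1 A Signing Step

Put $\sigma^2=256\log(2n)$, and let $\mathcal N$ denote $N(0,\sigma^2I_{d+1})$.

**Lemma C.1.** *Let $v\in\mathbb R^{d+1}$ satisfy $1\le\|v\|^2\le2$. There is a randomized step that maps a state $X$ to a new state $X'$ and a sign $\varepsilon=\alpha+\alpha'\in\{\pm1\}$, with $|\alpha|,|\alpha'|\le1$. Either $X'=X+\varepsilon v$, or the step fails and $X'=X$. If $X\sim\mathcal N$, then*

$$X'\sim\mathcal N,\qquad\mathbb E[\alpha\mid X]=0,\qquad\mathbb E[\alpha'\mid X']=0,\qquad\Pr(\text{failure})\le\frac1{4n^4}.$$

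*Proof.* Let $s=\sigma/\|v\|$, and let $\gamma$ be the density of $N(0,s^2)$. Define

$$(\mathsf Df)(x)=\tfrac14\big[f(x+1)-2f(x)+f(x-1)\big].$$

Then $I+\mathsf D$ is convolution with the law of the average of two independent fair signs.

*Deconvolving the Gaussian.* We construct $\psi\ge0$ with $(I+\mathsf D)\psi\le\gamma$ and $\int\psi$ close to one.

For a standard normal $\zeta$, put $Z=-x/s^2+\mathrm i\zeta/s$. Then $\gamma(x+y)=\gamma(x)\mathbb Ee^{yZ}$, and hence

$$\mathsf D^j\gamma(x)=\gamma(x)\,\mathbb E\sinh^{2j}(Z/2).$$

For $|x|\le s^2/2$ we have $|\sinh(Z/2)|^2\le\sinh^2(1/4)+\zeta^2/(4s^2)$. Also $\sinh^2(1/4)<1/12$ and $\mathbb E\zeta^{2j}\le j^j$. Minkowski's inequality therefore gives

$$|\mathsf D^j\gamma(x)|\le3^{-j}\gamma(x)\qquad\text{for }|x|\le s^2/2,\quad j\le J:=\lfloor s^2\rfloor.$$

Let $\psi_0=\sum_{j=0}^{J-1}(-\mathsf D)^j\gamma$. On $|x|\le s^2/2$, it satisfies $\psi_0\ge\gamma/2$ and $|(I+\mathsf D)\psi_0-\gamma|\le3^{-J}\gamma$. Set

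$$\psi(x)=\frac{\psi_0(x)}{1+3^{-J}}\,1\{|x|\le s^2/2-2\}.$$

Then $\psi\ge0$ and $(I+\mathsf D)\psi\le\gamma$ everywhere. On $|x|\le s^2/4$ we also have $(I+\mathsf D)\psi\ge(1-2\cdot3^{-J})\gamma$. Since $s^2\ge128\log(2n)$,

$$1-\int\psi\le2\cdot3^{-J}+2e^{-s^2/32}\le\frac1{4n^4}.$$

*The step.* Let $x=\langle X,v\rangle/\|v\|^2$. Choose $(\xi_1,\xi_2)\in\{\pm1\}^2$ with probability

$$\frac{\psi\big(x-(\xi_1+\xi_2)/2\big)}{4\gamma(x)},$$

and fail with the remaining probability. On success, put

$$\varepsilon=-\xi_1,\qquad\alpha=\frac{\xi_2-\xi_1}2,\qquad\alpha'=-\frac{\xi_1+\xi_2}2.$$

On failure, let $\varepsilon=\alpha$ be a fresh fair sign and put $\alpha'=0$.

Suppose $X\sim\mathcal N$. The part of $X$ orthogonal to $v$ is unchanged, and is independent of $x$ and of the step. On success, the variables $U=x-(\xi_1+\xi_2)/2$, $\xi_1$ and $\xi_2$ have joint density $\psi(U)/4$. The old and new coordinates along $v$ are

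$$x=U+\frac{\xi_1+\xi_2}2,\qquad x'=U+\frac{\xi_2-\xi_1}2.$$

Three symmetries of this density finish the proof:

- Negating $\xi_1$ exchanges $x$ and $x'$, so $X'\sim\mathcal N$.
- Exchanging $\xi_1$ and $\xi_2$ fixes $x$ and negates $\alpha$.
- The map $(\xi_1,\xi_2)\mapsto(-\xi_2,-\xi_1)$ fixes $x'$ and negates $\alpha'$. ∎

### C.2 The Algorithm

Let $p=\lfloor\frac12\log_2(n/d)\rfloor$ and $q=2^p$, so that $\frac12\sqrt{n/d}<q\le\sqrt{n/d}$. Put $\hat v_i=(v_i,1)$ and $M=C(\sqrt{d\log n}+\log n)$.

1. Take a complete binary tree with $q$ leaves. Give each internal node $u$ an independent state $X_0^u\sim\mathcal N$.
2. Draw a uniformly random *arrival order* $i_1,\dots,i_n$.
3. At time $t$, send $i_t$ down from the root. Each internal node it visits applies Lemma C.1 with $v=\hat v_{i_t}$, updates its state, and passes $i_t$ to the child labelled $\varepsilon$.
4. List the indices leaf by leaf, from left to right, keeping the arrival order within each leaf.
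5. Accept this permutation if no step failed, all states had norm at most $M$, and $\|\sum_{s\le t}v_{i_s}\|\le12\sqrt n$ for all $t$. Otherwise restart.

Each $\psi_0$ is a combination of $O(\log n)$ translates of $\gamma$, so one attempt takes $\tilde O(nd)$ operations. We analyze one attempt without conditioning on acceptance.

Let $I_t^u$ indicate that $i_t$ visits $u$, and let $\mathbf X_t$ collect all states after time $t$. Write $\varepsilon_t^u,\alpha_t^u,\alpha_t'^u$ for the outputs at $u$, all set to zero if $u$ is not visited.

**Lemma C.2.** *Condition on the arrival order. At each time the states are independent with law $\mathcal N$. Moreover,*

$$\mathbb E[\alpha_t^u\mid\mathbf X_{t-1},I_t^u]=0,\qquad\mathbb E[\alpha_t'^u\mid\mathbf X_t,I_t^u]=0.$$

*Proof.* Assume the first claim at time $t-1$. Reveal each node's old state, outputs and new state, in any order in which ancestors precede descendants. Given the earlier nodes, $I_t^u$ is determined and $X_{t-1}^u$ still has law $\mathcal N$. So $X_t^u$ has conditional law $\mathcal N$, whether or not $u$ is visited. This proves the first claim by induction.

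The forward identity holds because the step at $u$ uses only its own state and fresh randomness.

For the backward identity, reveal the ancestors of $u$ first and then $u$. By the preceding argument, the new states of all other nodes are jointly independent of what has been revealed. Given the ancestors, Lemma C.1 shows that $\alpha_t'^u$ has mean zero conditionally on $X_t^u$. The identity follows. ∎

We now bound the probability of a restart. Some step fails with probability at most $1/16$. By Gaussian concentration and a union bound, some state exceeds $M$ with probability at most $1/8$, if $C$ is large.

Let $A_t=\sum_{s\le t}v_{i_s}$. The process $A_t/(n-t)$ is a martingale, and $\mathbb E\|A_t\|^2\le n/2$. Apply Doob's inequality to the first half of the arrival order and of its reversal. This gives $\mathbb E\max_t\|A_t\|^2\le16n$, so the last test fails with probability at most $1/9$. Hence an attempt is accepted with probability at least $1/2$.

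### C.3 Proof of Part (a)

The children $u_\pm$ of $u$ satisfy $I_t^{u_\pm}=(I_t^u\pm\varepsilon_t^u)/2$. Suppose the leaf $b$ is reached through the nodes $u_0,\dots,u_{p-1}$ with signs $b_0,\dots,b_{p-1}$. Then

$$I_t^b=\frac1q+\sum_{j<p}2^{j-p}b_j\,\varepsilon_t^{u_j}.\tag{9}$$

The analogous formula holds at every depth.

On acceptance, $\sum_{s\le t}\varepsilon_s^u\hat v_{i_s}=X_t^u-X_0^u$. So the vectors $\hat v_i$ that reach a node of depth $j$ have a sum within $2M$ of $(0,2^{-j}n)$. Their first $d$ coordinates thus sum to a vector of norm at most $2M$. Their number is at most

$$2^{p-j}N,\qquad\text{where }N:=n/q+2M=\tilde O(n/q).\tag{10}$$

The estimate on $N$ uses $n/q\ge\sqrt{nd}$.

Let $[\,\cdot\,]$ denote the first $d$ coordinates, and define

$$Y_t^b=\frac{A_t}q+\sum_{j<p}2^{j-p}b_j[X_t^{u_j}].$$

On acceptance, $\|Y_t^b\|\le M':=24\sqrt d+M$. By (9), the vectors placed in leaf $b$ by time $t$ sum to $Y_t^b-Y_0^b$. The leaves to the left of $b$ form at most $p$ complete subtrees.

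Consequently, if $i_t$ is placed in $b$, the prefix sum just before it in the output is

$$Y_{t-1}^b+O_b,\qquad\|O_b\|\le(2p+1)M,\tag{11}$$

where $O_b$ does not depend on $t$. This proves (a) with $H=M'+(2p+1)M$.

### C.4 Proof of Part (b)

Subtracting $g_i(0)$ from $g_i$ changes neither the hypotheses nor the sum, so assume $g_i(0)=0$. Put $B=H+R$.

The offset $O_b$ depends on the entire run, so we prove an estimate that is uniform over offsets. Let $\mathcal O$ be a $(B/n)$-net of the ball of radius $(2p+1)M+R$, with $|\mathcal O|\le(3n)^d$. Let $\mathsf P$ be the projection onto the ball of radius $M'$. For a leaf $b$ and $o\in\mathcal O$, define

$$G_t=g_{i_t}(\mathsf PY_{t-1}^b+o),\qquad|G_t|\le B.$$

Within one leaf, an admissible path $w$ moves by at most $RN/n$. By (11), on acceptance the supremum in (b) is at most

$$\frac{RN}n+\frac Bn+\frac1n\sum_b\max_{o\in\mathcal O}\Big|\sum_tI_t^bG_t\Big|.\tag{12}$$

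Define $\hat G_t$ in the same way as $G_t$, but with every $X_{t-1}^{u_j}$ replaced by its projection onto $\hat v_{i_t}^{\perp}$. Step $t$ does not change these projections. Given the arrival order, $\hat G_t$ is therefore a function of $\mathbf X_{t-1}$ and also a function of $\mathbf X_t$. Split

$$\sum_tI_t^bG_t=\underbrace{\sum_t\big(I_t^b-\tfrac1q\big)(G_t-\hat G_t)}_{\mathrm I}+\underbrace{\sum_t\big(I_t^b-\tfrac1q\big)\hat G_t}_{\mathrm{II}}+\underbrace{\tfrac1q\sum_tG_t}_{\mathrm{III}}.$$

Each estimate below holds on acceptance, simultaneously for all $b$ and $o$, outside an event of probability $O(1/n)$.

**Term I.** By Lemma C.2, the component of $X_{t-1}^u$ along $\hat v_{i_t}$ is $N(0,\sigma^2)$. A union bound shows that all these components are at most $C\log n$ in absolute value. Then $|G_t-\hat G_t|\le C\log n$. Since $\sum_b\sum_t|I_t^b-1/q|\le2n$, these terms contribute at most $C\log n$ to (12).

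**Term II.** Condition on the arrival order and fix $u=u_j$. Then

$$\sum_t\varepsilon_t^u\hat G_t=\sum_t\alpha_t^u\hat G_t+\sum_t\alpha_t'^u\hat G_t.$$

By Lemma C.2 and the Markov property, the first sum is a martingale in increasing $t$. The second is a martingale in decreasing $t$, for the filtration generated by $\mathbf X_t$ and the outcomes of all steps after time $t$.

In both directions, the increment $Z_t$ satisfies $|Z_t|\le BI_t^u$, and it still has mean zero when we also condition on $I_t^u$. By Hoeffding's lemma, the products of the factors $\exp(\lambda Z_t-\lambda^2B^2I_t^u/2)$ form a supermartingale for each real $\lambda$. Therefore

$$\Pr\Big(\Big|\sum_tZ_t\Big|\ge z,\ \sum_tI_t^u\le2^{p-j}N\Big)\le2\exp\Big(-\frac{z^2}{2B^22^{p-j}N}\Big).$$

Take $z=CB\sqrt{2^{p-j}Nd\log n}$, and use a union bound over $b$, $j$, $o$ and both directions. By (9) and (10),

$$|\mathrm{II}|\le CB\sqrt{Nd\log n}\sum_{j<p}2^{(j-p)/2}\le CB\sqrt{Nd\log n}.$$

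The total contribution to (12) is $\tilde O(B\sqrt{qd/n})=\tilde O(B(d/n)^{1/4})$.

**Term III.** Now reveal the arrivals one at a time. Given the initial states and the first $t-1$ steps, $Y_{t-1}^b$ is known and $i_t$ is uniform over the remaining indices. The conditional mean of $G_t$ is thus $\bar g_t(\mathsf PY_{t-1}^b+o)$, where

$$\bar g_t(z)=\frac1{n-t+1}\sum_{s\ge t}g_{i_s}(z).$$

For fixed $\|z\|\le B$, this is the mean of a sample drawn without replacement from a zero-mean population in $[-B,B]$. Hoeffding's inequality holds for such samples (Hoeffding, 1963). A union bound over $t$ and over a $(B/n)$-net of the ball gives

$$\sup_{\|z\|\le B}|\bar g_t(z)|\le CB\sqrt{\frac{d\log n}{n-t+1}}\qquad\text{for all }t.$$

The conditional means therefore sum to at most $CB\sqrt{nd\log n}$ in absolute value. Azuma's inequality and a union bound over $b$ and $o$ give the same bound for the centered sum. The total contribution to (12) is $\tilde O(B\sqrt{d/n})$.

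Finally, $RN/n=\tilde O(R\sqrt{d/n})$. So on acceptance, (12) is at most $C\log n+\tilde O((d/n)^{1/4})B$ outside an event of probability $O(1/n)$. Conditioning on acceptance at most doubles this probability. On the exceptional event, the supremum in (b) is at most $B$ by part (a). Taking expectations proves (b). ∎

## D Proof of Theorem 4.3

Let $H$ and $\theta$ be as in Theorem 4.2. Since $K\gtrsim\kappa$ and $d\le n$, we have $\eta L\max\{n,H\}\le1/20$. We verify (3), using the notation $a_k,V_k,b_k$ of Appendix A.

Let $\Delta_k$ be the diameter of $\{x_0^k,\dots,x_n^k\}$, with $\Delta_0=0$. At the start of epoch $k$, the stored gradients satisfy $\|z_i-\nabla f_i(x^k)\|\le L\Delta_{k-1}$. Hence $\lambda\le\nu+2L\Delta_{k-1}$.

Let $S_t$ be the prefix sums of the normalized vectors. Then

$$x_t^k=x^k-\eta\lambda(S_t+w_t),\qquad w_t=\frac1\lambda\sum_{s\le t}\big(\bar z+\nabla f_{\pi_k(s)}(x_{s-1}^k)-z_{\pi_k(s)}\big),$$

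and

$$\lambda\|w_t-w_{t-1}\|\le a_k+2L\Delta_{k-1}+L\Delta_k.\tag{13}$$

**Spread.** Put $B_k=2\eta\nu H+ha_k$. Theorem 4.2(a) and (13) give

$$\Delta_k\le2\eta\lambda H+h(a_k+2L\Delta_{k-1}+L\Delta_k)\le B_k+\tfrac3{10}\Delta_{k-1}+\tfrac1{20}\Delta_k.$$

If $\Delta_{k-1}\le3B_k$, this implies $\Delta_k\le2B_k$. Then $B_{k+1}\ge B_k-hL\Delta_k\ge\frac9{10}B_k$, so $\Delta_k\le3B_{k+1}$. By induction, $\Delta_{k-1}\le3B_k$ and $\Delta_k\le2B_k$ for every $k$. In particular,

$$V_k\le4B_k^2\le32\eta^2\nu^2H^2+8h^2a_k^2.$$

**Bias.** By (13), the path $w$ is admissible in Theorem 4.2(b) with $R=2B_k/(\eta\lambda)$, which is known before the epoch. Also, $\lambda\le\nu+6LB_k$ gives $\eta\lambda H\le B_k$.

If $b_k\ne0$, put

$$g_i(s)=\frac{\big\langle b_k/\|b_k\|,\ \nabla\varphi_i(x^k-\eta\lambda s)\big\rangle}{2L\eta\lambda}.$$

These functions are determined before the epoch, are 1-Lipschitz, and sum to zero. Theorem 4.2(b) yields

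$$\|b_k\|\le2L\eta\lambda\big(C\log n+\theta(H+R)\big)\le CL\eta\nu\log n+\vartheta LB_k,$$

where $\vartheta=6\theta+C(\log n)/n=\tilde O((d/n)^{1/4})$.

Thus (3) holds with $\rho=0$, $r^2=32\eta^2\nu^2H^2$ and $\beta=L\eta\nu(C\log n+2\vartheta H)$. The condition $\vartheta hL\le\frac12$ follows from $K\gtrsim\kappa$. Lemma A.1 applies with

$$\mathcal E\le\varepsilon=\tilde O\big(L\eta^2\nu^2(H^2+\kappa+\kappa\vartheta^2H^2)\big)=\tilde O\big((d+\kappa+\kappa\sqrt{d^3/n})\,\mathcal E\big).\qquad∎$$

## E Proof of Theorem 4.5

Use $\eta_0$ and $m_0$ from Appendix B. If $\eta<\eta_0$, the first quadratic of B.1 suffices, since $\kappa m\mathcal E\le\nu^2/\mu$. If $m_0<16$, then $m\le C$ and Theorem 4.1 suffices. Assume from now on that $\eta\ge\eta_0$ and $m_0\ge16$.

We construct components that are linear near every point where GraB evaluates them, although their average is strongly convex.

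**A periodic trajectory.** Take the vectors $v_i$ of Lemma B.2. They have an ordering with prefix sums at most $H$. Relabel them so that the given initial order $\pi_1$ is such an ordering. Put

$$g_i=\frac{\eta_0\nu}{2\eta}(v_i,0),\qquad\|g_i\|\le\nu/2,$$

and let $\pi$ be the output of the herding rule on $(g_i)$.

On the linear components $\langle g_i,\cdot\rangle$, GraB started at zero uses $\pi_1$ once and $\pi$ thereafter. It returns to zero after every epoch. Component $i$ is evaluated only at $(y_i,0)$, under $\pi_1$, and at $(y_i',0)$, under $\pi$. These points have norm at most $\eta_0\nu H/2$.

Put $r=\eta_0\nu\sqrt{m_0}/800$. In either order, two evaluation points whose times differ by a number in $[m_0/16,m_0]$ are more than $4r$ apart, by Lemma B.2. A ball of radius $2r$ therefore contains at most $m_0/16+1\le m_0/8$ of any $m_0$ consecutive evaluation points.

An epoch is covered by at most $3n/(2m_0)$ such windows. Counting both orders, we obtain:

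$$\text{for every }y,\text{ at most }3n/8\text{ indices }i\text{ have }y_i\text{ or }y_i'\text{ within }2r\text{ of }y.\tag{14}$$

**The components.** Let $\chi$ be a smooth radial function with values in $[0,1]$, equal to $0$ on the unit ball and to $1$ outside the ball of radius $2$. It can be chosen with first two derivatives bounded in operator norm independently of the dimension. Define

$$\omega_i(y)=\chi\Big(\frac{y-y_i}r\Big)\chi\Big(\frac{y-y_i'}r\Big),\qquad\bar\omega=\frac1n\sum_i\omega_i.$$

By (14), $\bar\omega\ge1/2$ everywhere. With $\beta=cLr$ for a small constant $c$, set

$$F(y,u)=\frac\mu2(\|y\|^2+u^2)-\beta u,\qquad\psi_i=\Big(\frac{\omega_i(y)}{\bar\omega(y)}-1\Big)\big(1-\chi(u/r)\big)F,$$

and let $f_i=F+\psi_i+\langle g_i,\cdot\rangle$. The average of the $f_i$ is $F$.

We check that this instance is in $\mathcal G(L,\mu,0,\nu)$. Let $\Gamma=1+H^2/m_0$. On the support of $\psi_i$, we have $|u|\le2r$, and $y$ is within $2r$ of some evaluation point. Hence, on that set,

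$$|F|\le C(\mu\Gamma r^2+\beta r),\qquad\|\nabla F\|\le C(\mu\Gamma r+\beta).$$

The factor multiplying $F$ in $\psi_i$ has $j$-th derivative bounded by $Cr^{-j}$ for $j\le2$. The product rule gives

$$\|\nabla^2\psi_i\|\le C(\mu\Gamma+\beta/r),\qquad\|\nabla\psi_i\|\le C(\mu\Gamma+\beta/r)\,r.$$

For $c$ small and $c_1$ large, these bounds are at most $L/2$ and $Lr/2$. Since $K\ge\kappa$ implies $Lr\le\nu$, the instance is in the class.

Near $(y_i,0)$ and $(y_i',0)$ we have $\psi_i=-F$, so $f_i=\langle g_i,\cdot\rangle$ there. By induction, GraB follows the periodic trajectory above, and $x^k=0$ for every $k$. Its error is

$$F(0)-F^*=\frac{\beta^2}{2\mu}\ge c\,\frac{L^2\eta_0^2\nu^2m_0}\mu\ge c\,\kappa m\,\mathcal E.\qquad∎$$
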